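# Half-Turns: A Short Proof That Purkayastha Noise Beats Wrapped Laplace Noise on the Circle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Periodic data, such as times of day, can be privatized by wrapping Laplace noise around a circle or by using noise designed for the circle. Weggenmann and Kerschbaum (CCS 2021) compare the two approaches in a theorem stating that, at equal concentration κ, the Purkayastha mechanism has a smaller expected angular error than the Wrapped Laplace mechanism. We prove this without computing either expectation or the wrapped density: Wrapped Laplace noise is Purkayastha noise plus an independent number of half-turns. The argument also covers the rest of their theorem. It confirms the stated limits and shows that the stated numerical margin holds if and only if κ > 2/π. In addition, we derive their formula for the expected Purkayastha error in every dimension without integral tables or separate even and odd cases.

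**CCS CONCEPTS:** Security and privacy → Data anonymization and sanitization; Mathematics of computing → Probability and statistics.

**KEYWORDS:** directional data; differential privacy; wrapped distributions; coupling

## 1 INTRODUCTION

Wake-up times, compass bearings, and geographic positions are naturally represented as points on a circle or sphere. They also reveal much about the people they describe. Differential privacy [3] limits this disclosure through random noise, and the choice of noise determines how useful the data remains.

Weggenmann and Kerschbaum [10] introduced the von Mises–Fisher (VMF) and Purkayastha mechanisms for such data. Their central claim is that noise designed for the sphere is more accurate than standard noise adapted to it afterwards. They do not label a main theorem. We take it to be Theorem 24, the one theorem that establishes this claim.

**Problem.** Let $m(\kappa)$ and $w(\kappa)$ be the expected angular errors of the circular Purkayastha and Wrapped Laplace (WL) mechanisms. Theorem 24 of [10] asserts that, for all $\kappa>0$,

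$$
w(\kappa)>m(\kappa)+\frac{\kappa\pi^2}{e^{2\kappa\pi}-1}>m(\kappa), \tag{1}
$$

and that both errors tend to $0$ as $\kappa\to\infty$ and to $\pi/2$ as $\kappa\to0$.

The published argument takes the WL density from the literature and integrates it to find $w$. It obtains $m$ from a formula based on tabulated antiderivatives, estimates the difference, and uses l'Hôpital's rule for the limits at zero.

That estimate has a gap: it multiplies $e^s\ge1+s$ by $s-2$, where $s=\kappa\pi$, although this factor can be negative. The first inequality in (1) is in fact false for $\kappa\le2/\pi$. The conclusion $w>m$ nevertheless holds for all $\kappa>0$, for a reason that needs almost no calculation.

**Contributions.**

- In Section 3.2, we prove $w>m$ for all $\kappa>0$, together with the limits, by dividing one exponential random variable by $\pi$ with remainder. We also determine exactly when (1) holds. This proves every true assertion of the original theorem and refutes the remaining one.
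- In Section 3.3, we give a short derivation of the expected Purkayastha error on $\mathbb S^{n-1}$ for all $n\ge2$ and $\kappa>0$ [10, Theorem 22].
- In Section 4, we use the half-turn argument to compare circular means of independently perturbed responses. For i.i.d. inputs with a mean direction, and at equal $\kappa$, WL multiplies the asymptotic variance by exactly $\coth^2(\kappa\pi/2)$.

For completeness, Section 3.1 includes the privacy guarantees of [10]. Their known proofs already consist of one inequality each, and we claim no simplification of them. None of our proofs relies on a result of [10].

## 2 BACKGROUND

Here we fix the privacy notion and the distributions under comparison.

### 2.1 Differential privacy

**Definition 1 (Metric privacy [1]).** A mechanism $\mathcal M$ on a metric space with distance $d$ is *$\epsilon d$-private* if

$$
\mathcal M(x)[Z]\le e^{\epsilon d(x,y)}\,\mathcal M(y)[Z]
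$$

for all inputs $x,y$ and all measurable output sets $Z$.

On the unit sphere $\mathbb S^{n-1}\subset\mathbb R^n$, $n\ge2$, we use the chordal metric $d_2(x,y)=\|x-y\|_2$ and the angular metric $d_\angle(x,y)=\arccos(x^\top y)$. The latter is the length of a shortest path on the sphere, so $d_2\le d_\angle$.

### 2.2 Directional distributions

Throughout, $\kappa>0$ is the concentration parameter.

**Definition 2.** On input $x\in\mathbb S^{n-1}$, the *VMF* and *Purkayastha mechanisms* return a point $z$ whose density with respect to surface area is proportional to $e^{\kappa x^\top z}$ and $e^{-\kappa d_\angle(x,z)}$, respectively.

We identify $\mathbb S^1$ with the angles modulo $2\pi$. On input $\alpha$, the Purkayastha mechanism then returns $\alpha+S\Theta$, where $S$ is a uniform random sign and $\Theta$ is independent of $S$, with density

$$
g(\theta)\propto e^{-\kappa\theta},\qquad 0\le\theta<\pi. \tag{2}
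$$

**Definition 3.** On input $\alpha\in\mathbb S^1$, the *WL mechanism* returns $\alpha+SX \pmod{2\pi}$. Here $SX$ is Laplace noise: $S$ is a uniform random sign and $X$ is an independent exponential variable of rate $\kappa$.

The *angular error* of a mechanism is the distance $d_\angle$ between its input and output.

## 3 PRIVACY AND ERROR OF THE MECHANISMS

We first record the privacy guarantees, then compare the two circular mechanisms, and finally turn to higher dimensions. Appendix A contains the proofs.

### 3.1 Privacy guarantees

**Fact 4 ([10, Theorems 15 and 19, Corollary 16]).** *For every $n\ge2$ and $\kappa>0$, the VMF mechanism is $\kappa d_2$-private and hence $\kappa d_\angle$-private. The Purkayastha mechanism is $\kappa d_\angle$-private.*

### 3.2 Wrapped Laplace versus Purkayastha

WL noise travels an exponentially distributed distance around the circle. Split this distance into complete half-turns and a remainder. The exponential density has the same shape on every interval of length $\pi$, so the remainder has density (2), whatever the number of half-turns.

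**Lemma 5 (Half-turns).** *For every $\kappa>0$, the WL mechanism has the same output distribution as the following procedure. Run the circular Purkayastha mechanism with the same $\kappa$. Then, independently, replace its output by the antipodal point with probability*

$$
p=\frac1{1+e^{\kappa\pi}}.
$$

Passing to the antipode changes an error $\theta$ into $\pi-\theta$. This is harmful on average, because a decreasing density on $[0,\pi)$ has its mean below $\pi/2$. That is the whole comparison.

**Theorem 6 (Main theorem).** *On the circle, the following hold.*

1. *For every $\kappa>0$, we have $w-m=p\,(\pi-2m)>0$.*
2. *Both $m$ and $w$ tend to $0$ as $\kappa\to\infty$ and to $\pi/2$ as $\kappa\to0$.*
3. *The inequality $w-m>\kappa\pi^2/(e^{2\kappa\pi}-1)$ holds if and only if $\kappa>2/\pi$.*

For example, at $\kappa=1/\pi$ the gap $w-m$ is about $0.139$, whereas (1) would require it to exceed $0.49$.

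As in [10], we compare the mechanisms at equal $\kappa$. Both are then $\kappa d_\angle$-private, since Lemma 5 exhibits WL as a post-processing of the Purkayastha mechanism.

### 3.3 Expected surface distance in any dimension

The next formula is not needed for Theorem 6, but it also has a short proof. The relevant integral is determined by a differential equation for $\sin^{n-2}\theta$, so no antiderivative is required.

**Theorem 7.** *For every $n\ge2$ and $\kappa>0$, the expected angular error of the Purkayastha mechanism on $\mathbb S^{n-1}$ is*

$$
\sum_{\ell=1}^{n-1}\frac{\kappa}{\kappa^2+(n-2\ell)^2}
+\frac{\pi}{1-(-1)^ne^{\kappa\pi}}. \tag{3}
$$

Pairing the terms $\ell$ and $n-\ell$ gives the two cases of [10, Theorem 22]. For even $n$, the unpaired middle term is $1/\kappa$.

## 4 APPLICATION TO THE CIRCULAR MEAN

**Scenario.** Each of $M$ survey participants perturbs an angle independently. The collector computes the *circular mean* of the responses $Y_1,\dots,Y_M$, which is the argument of $\sum_j e^{iY_j}$.

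**Corollary 8.** *Fix $\kappa>0$, and let the inputs be i.i.d. copies of an angle $\alpha$ with $\mathbb E e^{i\alpha}\ne0$. Under both the Purkayastha and WL mechanisms, $\sqrt M$ times the signed angular deviation of the circular mean from $\arg\mathbb E e^{i\alpha}$ converges in law to a centered normal distribution. The limiting variance for WL is $\coth^2(\kappa\pi/2)$ times that for Purkayastha.*

**Comparison with reported results.** At privacy level $\epsilon=1$ and sensitivity $\pi$, we have $\kappa=1/\pi$, and the factor is $\coth^2(1/2)\approx4.68$. The simulation in [10, Section 4.2.1] needed about 4.8 times as many WL responses as Purkayastha responses to reach error $0.1$. Corollary 8 is asymptotic, but it agrees closely with this measurement.

## 5 RELATED WORK

The closest work is that of Weggenmann and Kerschbaum [10], to whom the comparison and formula (3) are due. We know of no later proof of their comparison. Their calculation can be repaired to give $w>m$ by observing that

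$$
e^s(s-2)+s+2=\sum_{j\ge3}\frac{(j-2)s^j}{j!}>0\qquad(s>0),
$$

but it then still requires both expectations. They also remark informally that an increasing term in the WL density shifts mass away from the mode. This remark can be completed by a likelihood-ratio argument, once that density has been derived. Our proof starts directly from the definition of the noise and also identifies one mechanism as a post-processing of the other.

The independence of the integer and fractional parts of an exponential variable is classical; see Deng and Chhikara [2]. Jammalamadaka and Kozubowski [5, 6] study wrapped exponential and Laplace distributions. In their work, the wrapped exponential is an exponential truncated to a full turn, and WL is a mixture of two such laws running in opposite directions. Our step is to cut at half-turns, where the signed remainder is exactly Purkayastha noise.

The proof of Fact 4 is that of [10]. It is the exponential-mechanism argument of McSherry and Talwar [7] with a constant normalizer. Reimherr et al. [9, Theorem 1] use the same triangle-inequality argument on Riemannian manifolds.

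The distribution in Theorem 7 is due to Purkayastha [8]. Its normalizing integral is classical, and [10] evaluates it from [4, 2.662]. We use the standard Laplace-transform method for linear differential equations instead.

## 6 CONCLUSION

On the circle and at equal concentration, the WL mechanism is the Purkayastha mechanism followed by an occasional jump to the antipode. This explains the ordering of their expected errors, gives the exact range of the published margin, and determines their relative asymptotic efficiency for the circular mean. We do not treat the Polar Laplace baseline on $\mathbb S^2$, which [10] evaluates by simulation.

## REFERENCES

[1] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. 2013. Broadening the scope of differential privacy using metrics. In *Privacy Enhancing Technologies*, 82–102.

[2] L. Deng and R. Chhikara. 1990. On the characterization of the exponential distribution by the independence of its integer and fractional parts. *Statistica Neerlandica* 44, 2, 83–85.

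[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography*, 265–284.

[4] I. S. Gradshteyn and I. M. Ryzhik. 2014. *Table of Integrals, Series, and Products*. Academic Press.

[5] S. R. Jammalamadaka and T. J. Kozubowski. 2003. A new family of circular models: The wrapped Laplace distributions. *Advances and Applications in Statistics* 3, 1, 77–103.

[6] S. R. Jammalamadaka and T. J. Kozubowski. 2004. New families of wrapped distributions for modeling skew circular data. *Communications in Statistics – Theory and Methods* 33, 9, 2059–2074.

[7] F. McSherry and K. Talwar. 2007. Mechanism design via differential privacy. In *FOCS*, 94–103.

[8] S. Purkayastha. 1991. A rotationally symmetric directional distribution: Obtained through maximum likelihood characterization. *Sankhyā, Series A*, 70–83.

[9] M. Reimherr, K. Bharath, and C. Soto. 2021. Differential privacy over Riemannian manifolds. In *NeurIPS*. arXiv:2111.02516.

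[10] B. Weggenmann and F. Kerschbaum. 2021. Differential privacy for directional data. In *ACM CCS*, 1205–1222.

## A SUPPLEMENTARY MATERIAL

### A.1 Proofs for Section 3

#### A.1.1 Privacy

**Proof of Fact 4.** By rotational symmetry, the normalizing constants do not depend on the input. The logarithm of the density ratio at $z$ for inputs $x,y$ is therefore

$$
\kappa(x-y)^\top z\le\kappa d_2(x,y)
\qquad\text{or}\qquad
\kappa\bigl(d_\angle(y,z)-d_\angle(x,z)\bigr)\le\kappa d_\angle(x,y),
$$

by the Cauchy–Schwarz and triangle inequalities, respectively. Integrate the resulting density bounds over $Z$, and recall that $d_2\le d_\angle$. ∎

#### A.1.2 The circular comparison

**Proof of Lemma 5.** Write $X=\pi N+\Theta$, with $N\in\{0,1,\dots\}$ and $0\le\Theta<\pi$. The joint density of $(N,\Theta)$ at $(j,\theta)$ is the product

$$
\kappa\,e^{-\kappa\pi j}\cdot e^{-\kappa\theta}.
$$

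Thus $N$ and $\Theta$ are independent, $N$ is geometric with ratio $e^{-\kappa\pi}$, and $\Theta$ has density (2). Since $-\pi\equiv\pi\pmod{2\pi}$,

$$
\alpha+SX\equiv(\alpha+S\Theta)+\pi N\pmod{2\pi}.
$$

This is a Purkayastha output, moved to its antipode exactly when $N$ is odd. Finally, $\Pr[N\text{ odd}]=e^{-\kappa\pi}\Pr[N\text{ even}]$, which gives the value of $p$. ∎

**Proof of Theorem 6.**

*Part 1.* By Lemma 5,

$$
w=(1-p)\,m+p\,(\pi-m)=m+p\,(\pi-2m).
$$

Since $g$ is strictly decreasing, pairing $\theta$ with $\pi-\theta$ gives

$$
\pi-2m=\int_0^{\pi/2}(\pi-2\theta)\bigl(g(\theta)-g(\pi-\theta)\bigr)\,d\theta>0. \tag{4}
$$

*Part 2.* The angular error of WL is at most the distance traveled, so $0\le m<w\le\mathbb EX=1/\kappa$. This gives both limits as $\kappa\to\infty$. As $\kappa\to0$, the density $g$ tends uniformly to $1/\pi$. Hence $m\to\pi/2$, and Part 1 gives $w-m\to0$.

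*Part 3.* Put $s=\kappa\pi$. The geometric variable $N$ has mean $1/(e^s-1)$, so taking expectations in $X=\pi N+\Theta$ gives $\kappa m=1-s/(e^s-1)$. Substituting this into Part 1 yields

$$
\begin{aligned}
\kappa(e^{2s}-1)\left(w-m-\frac{\kappa\pi^2}{e^{2s}-1}\right)
&=(s-2)(e^s-1)+2s-s^2\\
&=(s-2)(e^s-1-s).
\end{aligned}
$$

Since $e^s>1+s$ for $s>0$, this is positive exactly when $s>2$. ∎

#### A.1.3 Higher dimensions

**Proof of Theorem 7.** Put $k=n-2$ and $f(\theta)=\sin^k\theta$, and write

$$
L[u]=\int_0^\pi e^{-\kappa\theta}u(\theta)\,d\theta.
$$

In polar coordinates about the input, the angular error has density proportional to $e^{-\kappa\theta}f(\theta)$. Its mean is therefore $-\partial_\kappa\log L[f]$.

By the binomial theorem, $f$ is a linear combination of the functions $e^{i(n-2\ell)\theta}$ with $1\le\ell\le n-1$. Hence $Q(d/d\theta)f=0$, where

$$
Q(t)=\prod_{\ell=1}^{n-1}\bigl(t-i(n-2\ell)\bigr)
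$$

is monic of degree $k+1$.

Integration by parts gives $L[u']=\kappa L[u]+e^{-\kappa\pi}u(\pi)-u(0)$. The derivatives of $f$ of order below $k$ vanish at both endpoints, while $f^{(k)}(0)=k!$ and $f^{(k)}(\pi)=(-1)^kk!$. Thus $L[f^{(j)}]=\kappa^jL[f]$ for $j\le k$, and only the derivative of order $k+1$ contributes a boundary term. Applying $L$ to the differential equation gives

$$
Q(\kappa)\,L[f]=k!\,\bigl(1-(-1)^ne^{-\kappa\pi}\bigr).
$$

Taking logarithmic derivatives, we obtain

$$
-\partial_\kappa\log L[f]
=\sum_{\ell=1}^{n-1}\frac1{\kappa-i(n-2\ell)}
+\frac{\pi}{1-(-1)^ne^{\kappa\pi}}.
$$

The left side is real, and the real part of the right side is (3). ∎

### A.2 Proof for Section 4

**Proof of Corollary 8.** Rotate the circle so that $\mathbb Ee^{i\alpha}$ is real and positive. The pairing in (4), with $\cos\theta$ in place of $\pi-2\theta$, shows that $\mathbb E\cos\Theta>0$. A Purkayastha response $Y=\alpha+S\Theta$ therefore satisfies

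$$
\rho:=\mathbb Ee^{iY}=\mathbb Ee^{i\alpha}\cdot\mathbb E\cos\Theta>0.
$$

In particular, $\mathbb E\sin Y=0$. Also $\sigma^2:=\mathbb E\sin^2Y>0$, because $Y$ has a density.

By the law of large numbers, $M^{-1}\sum_j\cos Y_j\to\rho$. With probability tending to one, the circular mean thus equals

$$
\arctan\frac{\sum_j\sin Y_j}{\sum_j\cos Y_j}.
$$

The central limit theorem, Slutsky's theorem, and $\arctan t\sim t$ at zero show that $\sqrt M$ times this angle converges in law to a centered normal distribution with variance $\sigma^2/\rho^2$.

By Lemma 5, passing to WL multiplies $e^{iY}$ by an independent sign of mean $1-2p=\tanh(\kappa\pi/2)$. This leaves $\sigma^2$ unchanged and multiplies $\rho$ by $\tanh(\kappa\pi/2)$. The same limit argument gives the variance $\coth^2(\kappa\pi/2)\,\sigma^2/\rho^2$. ∎
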